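# Exact Class Probabilities From Error Correcting Output Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a probabilistic decoder for error correcting output codes (ECOC) in which the binary classifiers generate independent codebits and a conditional probability table maps the codeword to a class. We ask for which codes some table makes this model return the true class probabilities. Allowing columns to be repeated, we give a necessary and sufficient condition for every ternary code, and we show that testing it is coNP-complete. One-versus-all and all-pairs each fail the condition, but their union satisfies it. For $Q$ classes we construct an exact table from one copy of all-pairs and $O(\log Q)$ copies of one-versus-all, an asymptotically optimal length for columns of these two kinds. For dense codes, we prove that the optimal length for accuracy $\varepsilon$ is $\Theta(Q\log(1/\varepsilon))$.**

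***Index Terms*—Bayesian networks, Bernoulli factories, class probability estimation, error correcting output codes (ECOC).**

## I. Introduction

A multiclass problem is often solved by training several binary classifiers and combining their outputs. Error correcting output codes (ECOC) [5], [2] describe such a reduction by a matrix, whose columns tell each classifier which classes to separate and which to ignore. In many applications the combination should also provide the probability of each class.

Passerini, Pontil, and Frasconi [15] proposed a Bayesian network for this purpose. Each classifier gives the probability of one codebit, the codebits are independent, and a table gives the distribution of the class given the codeword. They fixed the table in advance and suggested, in closing, that it might be learned. This raises a question which comes before learning: *for which codes does a correct table exist?* Nested dichotomies, which split the classes along a binary tree, have one by the chain rule [7]. In other codes the classifiers carry overlapping information, and it is not clear whether a table can make up for treating their bits as independent.

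Earlier analyses of ECOC address different questions. Ramaswamy *et al.* [16] and Kumoi [12] study when a decoder selects the most probable class. Coupling methods [17] recover probabilities by fitting them to the classifier outputs, outside the network.

The closest results concern sampling. Indeed, a correct table is a rule which draws a class from an unknown distribution after flipping a fixed list of coins. Acharya, Canonne, and Tyagi [1] proved that finitely many one-bit messages about independent samples cannot simulate a distribution on $Q\ge3$ points exactly. In our terms, no dense code has a correct table. They also showed that $\Theta(Q)$ messages are necessary and sufficient for a fixed probability of failure. Zero entries, which condition on a subset of the classes, lie outside their model. Fotakis, Kalavasis, and Tzamos [6] sample exactly from pairwise comparisons, but the number of comparisons is random and unbounded. The general existence theorems for Bernoulli factories [10], [13], [14] also allow an unbounded number of flips. With a fixed number, the problem is one of range preserving unbiased estimation [9].

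In this paper we characterize the ternary codes which have a correct table after finitely many repetitions of their columns. There are exactly two obstructions, one combinatorial and one linear. One-versus-all suffers only from the first and all-pairs only from the second, and their union suffers from neither. We then turn to code length. We give a short explicit construction for this union, and we determine the joint dependence on $Q$ and on the accuracy for dense codes.

Section II describes the model. Section III presents the characterization and Section IV the bounds on length. Section V works out three small examples. Proofs are collected in the Appendix.

## II. Background on Probabilistic Decoding

Let $\mathcal Y=\{1,\dots,Q\}$ with $Q\ge3$, and let $\mathbf M\in\{-1,0,1\}^{Q\times S}$. Column $s$ has two nonempty *sides*, the set $A_s$ of classes marked $+1$ and the set $B_s$ of classes marked $-1$. We write it as $(A_s|B_s)$ and call $U_s=A_s\cup B_s$ its *support*. For a side $A$, we denote the opposite side by $\bar A$ and the support by $U_A$. Sides of different columns are counted as distinct even when they are equal as sets.

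A column is *dense* if its support is $\mathcal Y$, and a code is dense if all its columns are. One-versus-all consists of the columns $(q|\mathcal Y\setminus\{q\})$. All-pairs consists of the *pair columns* $(q|r)$, $q<r$.

For a vector $v$ we write $v(A)=\sum_{q\in A}v_q$. The indicator vector of $A$ is $\mathbf 1_A$, and $e_q=\mathbf 1_{\{q\}}$. Let $p_q=P(Y=q|x)>0$ be the class probabilities at an input $x$. An ideal classifier for a column assigns to its side $A$ the probability

$$\eta_A(p)=\frac{p(A)}{p(U_A)} .$$

We let $\eta(p)$ be the vector with entries $\eta_{A_s}(p)$.

A *codeword* $\mathbf o\in\{-1,1\}^S$ selects one side of each column, and we say that this side *wins*. A *table* $W$ gives a distribution $W(\cdot|\mathbf o)$ on $\mathcal Y$ for every codeword. Given classifier outputs $z\in[0,1]^S$, put $z_{A_s}=z_s$ and $z_{B_s}=1-z_s$. The network of [15] returns

$$\Phi_q(z)=\sum_{\mathbf o}W(q|\mathbf o)\prod_{A\text{ wins in }\mathbf o}z_A . \tag{1}$$

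We call the table *exact* if

$$\Phi(\eta(p))=p\quad\text{for every positive probability vector }p, \tag{2}$$

and we call $\mathbf M$ exact if it has an exact table. We call $\mathbf M$ *eventually exact* if the code obtained by repeating each column $n$ times is exact for some $n$. Repetition requires no further training, since it only attaches more codebits to the same classifier.

Both sides of (2) are rational functions. Hence a table which is correct for a single problem, whose class probabilities fill an open subset of the simplex, is correct for all problems. Exactness is also robust to estimation error. Coupling the codebits shows that the total variation distance between $\Phi(z)$ and $p$ is at most $\|z-\eta(p)\|_1$.

## III. Codes That Admit an Exact Table

Let $Z$ be a nonempty set of classes. A column is *internal* to $Z$ if its support lies in $Z$. If $Z\neq\mathcal Y$, a side $A$ is an *exit* of $Z$ when $A\subseteq Z$ and $U_A\not\subseteq Z$. By convention, the only exit of $\mathcal Y$ is the set $\mathcal Y$ itself.

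Class $q$ is a *root* of a codeword if every proper subset containing $q$ has a winning exit. Equivalently, start from $\{q\}$ and, whenever the current set contains the winning side of a column, add the losing side. Then $q$ is a root precisely when this process reaches every class.

Finally, let $V_Z$ be the smallest subspace of $\mathbb R^Z$ which contains $\mathbf 1_A$ for every exit $A$ of $Z$ and satisfies

$$\mathbf 1_{U_s}\in V_Z\ \Longrightarrow\ \mathbf 1_{A_s},\mathbf 1_{B_s}\in V_Z \tag{3}$$

for every internal column $s$. For a given $Z$, it can be computed in polynomial time by applying (3) until nothing changes.

*Theorem 3.1:* A coding matrix is eventually exact if and only if both of the following hold:

- (C1) every codeword has a root;
- (C2) $V_Z=\mathbb R^Z$ for every nonempty $Z\subseteq\mathcal Y$.

Sufficiency is the harder direction. Condition (C2) expresses $p_q$ as a polynomial in the classifier outputs, but the expression may involve subtraction. We show that (C1) allows all subtractions to be removed while the polynomials are made to sum to one.

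The theorem has several direct consequences.

- **Columns that every exact code contains**
  There must be a dense column, since otherwise $V_{\mathcal Y}$ is a line. Every class must be alone on a side of some column, by (C2) for singletons. There must also be a pair column. Otherwise, let a side with at least two classes win in each column, and the resulting codeword has no root. In particular, dense codes are never exact, as was known from [1].

- **The two classical schemes**
  One-versus-all has no pair column, and all-pairs has no dense column. However, any code containing one-versus-all satisfies (C2). Each singleton in a proper set $Z$ is an exit, and for $Z=\mathcal Y$ rule (3) gives every $e_q$. Any code containing all-pairs satisfies (C1), since every tournament has a vertex from which all others can be reached. Thus the union of the two schemes is eventually exact.

- **Completing all-pairs**
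  The least number of dense columns which makes all-pairs eventually exact is $\lceil Q/2\rceil-1$. Only $V_{\mathcal Y}$ is in question, since in a proper set every singleton is an exit. With $k$ dense columns we start from dimension at most $k+1$. A column $(q|r)$ can add one dimension only if neither $e_q$ nor $e_r$ is present, and afterwards both are. Hence $k+1+\lfloor Q/2\rfloor\ge Q$. Columns which separate disjoint pairs from the remaining classes attain this bound.

Both conditions range over exponentially many objects. The next result shows that no polynomial time criterion exists unless P = NP.

*Corollary 3.1:* Deciding whether a coding matrix is eventually exact is coNP-complete, even for matrices which contain one-versus-all.

## IV. Length of Exact and Nearly Exact Codes

The proof of Theorem 3.1 uses compactness and gives no bound on the number of repetitions. In this section we obtain sharp bounds on the length for two families of codes.

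### A. One-Versus-All With All-Pairs

*Theorem 4.1:* The code formed by one copy of all-pairs and $6\lceil\log_2Q\rceil+1$ copies of one-versus-all is exact. Conversely, every exact code made of pair columns and one-versus-all columns has at least $\binom Q2-Q^{3/2}$ distinct pair columns. Hence the shortest such code has length $(1/2+o(1))Q^2$.

The table is described by a randomized rule. It first tries to draw a class by rejection sampling from the one-versus-all bits. If this fails, it returns the winner of a knockout tournament. The winner is biased, and the bias is cancelled exactly by occasionally altering a successful draw.

- **Absence of nested dichotomies**
  For $Q\ge4$ this code contains no nested dichotomy. The first split would leave a set of $Q-1$ classes, which is the support of no column.

- **Codes with distinct columns**
  A copy of $(q|\mathcal Y\setminus\{q\})$ may be replaced by the two columns $(T|\mathcal Y\setminus T)$ and $(q|T\setminus\{q\})$, where $T$ is a triple containing $q$. Both first sides win with probability $p_q$. For the $i$th copy take $T=\{q,q+1,q+1+i\}$ modulo $Q$. When $Q\ge40$ we have $i\le Q-3$, so these triples are distinct. This gives exact codes with no repeated column and no nested dichotomy.

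### B. Dense Codes

Let $\varepsilon(\mathbf M)$ be the infimum, over all tables, of the largest total variation distance between $\Phi(\eta(p))$ and $p$.

*Theorem 4.2:* Every dense code of length $S$ satisfies

$$\varepsilon(\mathbf M)\ge\frac1{27}\,e^{-45S/Q}. \tag{4}$$

If it lacks the one-versus-all column of some class, then $\varepsilon(\mathbf M)\ge1/(4QS)$. On the other hand, $2k$ copies of one-versus-all achieve $\varepsilon(\mathbf M)\le2^{-k}$.

Thus, uniformly over $Q\ge3$ and $0<\varepsilon\le1/100$, the shortest dense code with accuracy $\varepsilon$ has length $\Theta(Q\log(1/\varepsilon))$. The order of the upper bound also follows from [1]. Inequality (4) shows that its two factors must multiply. Moreover, the error of a repeated dense code decays exponentially if and only if the code contains one-versus-all.

## V. Examples

### A. A Small Exact Code

Take $Q=4$ and the columns

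$$(1|2),\quad(2|3),\quad(3|4),\quad(1|234),\quad(4|123).$$

If 2 beats 3, select $\{1,2\}$ when 4 loses its dense column. If 3 beats 2, select $\{1,2\}$ when 1 wins its dense column. In the remaining cases select $\{3,4\}$. Then output the winner within the selected pair. With $b=p_2/(p_2+p_3)$, the pair $\{1,2\}$ is selected with probability

$$b(1-p_4)+(1-b)p_1=p_1+p_2 .$$

Hence this deterministic table is exact. By comparison, the fixed table of [15] returns $(29,35,35,29)/128$ when $p$ is uniform.

### B. A Code That Needs Repetition

Now take

$$(1|2),\quad(1|3),\quad(2|3),\quad(1|234),\quad(4|123).$$

One of the first three classes reaches the other two, so either it or class 4 is a root. To check (C2), note that $V_Z$ contains $e_1$ if $1\in Z$ and $e_4$ if $4\in Z$. If $Z\supseteq\{1,2,3\}$, it also contains $\mathbf 1_{\{2,3\}}$, which (3) splits. Otherwise, each of the classes 2 and 3 which lies in $Z$ is an exit. The code is therefore eventually exact.

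Suppose it were exact. By Lemma 1.1 in the Appendix, class 4 can be output only when it wins the last column. This event has probability $p_4$, so class 4 must always be output in that case. Then $p_1/(p_1+p_2+p_3)$ is a polynomial in the probabilities of the other four columns. In homogeneous coordinates, this ratio has a pole at $(1,1,-2,1)$, where those four are finite. This is a contradiction.

### C. The Role of Proper Subsets

Take $Q=5$ and

$$(1|2),\ (1|3),\ (2|3),\ (4|5),\ (123|45),\ (14|235),\ (24|135).$$

Some class reaches $\{1,2,3\}$ and some class reaches $\{4,5\}$, so every codeword has a root. Rule (3) gives $V_{\mathcal Y}=\mathbb R^5$. However, the only exit of $Z=\{1,2,3\}$ is $Z$ itself, and $V_Z$ is a line. No number of repetitions makes this code exact.

## VI. Conclusion

We determined which output codes allow the Bayesian network decoder to be correctly specified when its table is free and columns may be repeated. These codes go beyond those containing a nested dichotomy and include the union of the two most common schemes. We also found the optimal length for that union, and the optimal tradeoff between length and accuracy for dense codes.

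Two questions remain open. We have no general bound on the number of repetitions in Theorem 3.1. Also, for a matrix used without repetition, (C1) and (C2) are necessary but not sufficient, as Section V-B shows, and we do not have a structural criterion.

## Appendix

We begin with a lemma which locates the nonzero entries of an exact table.

*Lemma 1.1:* If $W$ is exact and $W(q|\mathbf o)>0$, then $q$ is a root of $\mathbf o$.

*Proof:* Suppose a proper set $Z\ni q$ has no winning exit. Let $p$ be proportional to $t\in(0,1]$ on $Z$ and to 1 elsewhere. Each winning side either contains a class outside $Z$ or belongs to an internal column. In both cases its probability is at least $1/Q$. Hence $W(q|\mathbf o)Q^{-S}\le p_q\le t$, which fails for small $t$. □

The next two lemmas serve for sufficiency. Polynomials are real polynomials in $z$. The sign $\equiv$ means equality for all $p$ after substituting $z=\eta(p)$. For instance, $p(A)\equiv z_A\,p(U_A)$.

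*Lemma 1.2:* Assume (C1) and (C2). Let $q\in Z$ and $\xi\in[0,1]^S$. There are polynomials $f_A$ with $f_A(\xi)\ge0$ such that

$$p_q\equiv\sum_{A\text{ exit of }Z}f_A\,p(A).$$

*Proof:* For each internal column put $r_s=\mathbf 1_{A_s}-\xi_s\mathbf 1_{U_s}$. We first show that

$$e_q=\sum_{A\text{ exit}}c_A\mathbf 1_A+\sum_{s\text{ internal}}\lambda_sr_s,\qquad c_A\ge0,\ \lambda_s\in\mathbb R. \tag{5}$$

If not, Farkas' lemma gives $v\in\mathbb R^Z$ with $v_q<0$, with $v(A)\ge0$ for all exits, and with $v\cdot r_s=0$ for all internal columns. For these columns,

$$v(A_s)\,v(B_s)=\xi_s(1-\xi_s)\,v(U_s)^2\ge0. \tag{6}$$

Define

$$Z_1=\{j\in Z:v_j\le0\},\qquad Z_2=\mathcal Y\setminus\{j\in Z:v_j<0\}.$$

These sets cover $\mathcal Y$, and $q\notin Z_2$. The set $Z_1$ is proper too, because when $Z=\mathcal Y$ the inequality $v(\mathcal Y)\ge0$ forces a positive coordinate.

If every column had a side which is an exit of neither set, letting these sides win would give a codeword without a root. So in some column both sides are exits. They cannot be exits of the same set. Say $A$ is an exit of $Z_1$ and $\bar A$ is an exit of $Z_2$.

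Then $A\subseteq Z_1$ and $A\not\subseteq Z_2$, so $v(A)<0$. Hence $A$ is not an exit of $Z$, and its column is internal to $Z$. Now $\bar A\subseteq Z\cap Z_2$ and $\bar A\not\subseteq Z_1$, so $v(\bar A)>0$. This contradicts (6) and proves (5).

Taking the inner product of (5) with $p$ gives

$$p_q\equiv\sum_Ac_A\,p(A)+\sum_s\lambda_s(z_s-\xi_s)\,p(U_s). \tag{7}$$

Consider the vectors $w\in\mathbb R^Z$ such that $w\cdot p\equiv\sum_{A\text{ exit}}g_A\,p(A)$ for some polynomials $g_A$. They form a subspace which contains the indicators of the exits and obeys (3). By (C2), this subspace is $\mathbb R^Z$. Expand each $p(U_s)$ in (7) in this way. The resulting coefficient of $p(A)$ takes the value $c_A$ at $\xi$. □

We define a finite set $\Gamma_Z$ of *chains*, and a polynomial $\mu_\gamma$ for each chain, by downward induction on $Z$. The set $\Gamma_{\mathcal Y}$ contains only the empty chain, with $\mu_\gamma=1$. For proper $Z$, a chain is a pair $\gamma=(A,\gamma')$, where $A$ is an exit of $Z$ and $\gamma'\in\Gamma_{Z\cup U_A}$. We set $\mu_\gamma=z_A\mu_{\gamma'}$ and abbreviate $\Gamma_{\{q\}}$ to $\Gamma_q$.

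The sides in a chain belong to different columns, since a column becomes internal once it is used. Under (C2) every nonempty set has an exit, so every $\Gamma_Z$ is nonempty.

The next lemma follows a strategy from real algebra, in which the zeros of a polynomial are absorbed into generators with strictly positive coefficients (see, e.g., [4]).

*Lemma 1.3:* Assume (C1) and (C2). For every $q$ there are polynomials $g_\gamma$, strictly positive on $[0,1]^S$, such that

$$p_q\equiv\sum_{\gamma\in\Gamma_q}g_\gamma\mu_\gamma . \tag{8}$$

*Proof:* Fix $\xi\in[0,1]^S$. Let $K_Z$ be the set of functions of $p$ which can be written as $\sum_{\gamma\in\Gamma_Z}g_\gamma\mu_\gamma$, evaluated at $\eta(p)$, with polynomials satisfying $g_\gamma(\xi)\ge0$. This set is closed under addition and under multiplication by polynomials which are nonnegative at $\xi$. Also, $z_AK_{Z\cup U_A}\subseteq K_Z$ for every exit $A$ of a proper set $Z$.

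We claim that

$$p_j\in K_Z\quad(j\in Z),\qquad p(Z)-\mu_\gamma\in K_Z\quad(\gamma\in\Gamma_Z). \tag{9}$$

For $Z=\mathcal Y$, the first statement is Lemma 1.2, since $p(\mathcal Y)=1$. The second says that $0\in K_{\mathcal Y}$.

Let $Z$ be proper and assume (9) for larger sets. For each exit we have $p(A)\equiv z_Ap(U_A)\in K_Z$, so Lemma 1.2 gives the first statement. For $\gamma=(A,\gamma')$ we have

$$p(Z)-\mu_\gamma\equiv p(Z\cap\bar A)+z_{\bar A}\,p(Z\setminus U_A)+z_A\bigl(p(Z\cup U_A)-\mu_{\gamma'}\bigr).$$

All three terms lie in $K_Z$, which proves (9).

Now average the identities $p_q=(p_q-\mu_\gamma)+\mu_\gamma$ over $\gamma\in\Gamma_q$. By (9), we get a representation (8) whose coefficients are all positive at $\xi$, and hence in a neighborhood of $\xi$.

Finitely many such neighborhoods cover the cube. Let $g^1_\gamma,\dots,g^m_\gamma$ be the corresponding coefficients, and let $\varphi_1,\dots,\varphi_m$ be a continuous partition of unity subordinate to the cover. Each function $\sum_i\varphi_ig^i_\gamma$ is strictly positive on the cube. Replace $\varphi_2,\dots,\varphi_m$ by sufficiently close polynomials, and $\varphi_1$ by one minus their sum. Positivity persists, and (8) holds because the weights still sum to one. □

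*Proof of Theorem 3.1:* We first prove necessity. If a repeated code satisfies (C1) and (C2), so does the original code. We may therefore assume that $\mathbf M$ has an exact table. Lemma 1.1 gives (C1).

Suppose $V_Z\neq\mathbb R^Z$. A real vector space is not a finite union of proper subspaces. So there is a nonzero $v\in\mathbb R^Z$, orthogonal to $V_Z$, such that $v(U_s)\ne0$ for every internal column with $\mathbf 1_{U_s}\notin V_Z$. By (3), every internal column then has either $v(U_s)\ne0$ or $v(A_s)=v(B_s)=0$. Extend $v$ by zero, choose $q$ with $v_q\ne0$, and put

$$u^t=v+t\,\mathbf 1_Z+(1+\|v\|_1)\,\mathbf 1_{\mathcal Y\setminus Z}.$$

By homogeneity, the identity

$$\Phi_q(\eta(u))=u_q/u(\mathcal Y) \tag{10}$$

holds for all positive $u$. Being rational, it holds wherever its denominators are nonzero. This includes $u^t$ for small $t>0$.

Every $\eta_A(u^t)$ stays bounded as $t\to0$. Indeed, either its denominator has a nonzero limit, or its column is internal with $v(A)=v(\bar A)=0$, in which case it equals $|A|/|U_A|$.

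If $Z=\mathcal Y$, then $v(\mathcal Y)=0$. The right side of (10) is $(v_q+t)/(tQ)$, which is unbounded, while the left side is bounded.

If $Z\ne\mathcal Y$, then $\eta_A(u^t)\to0$ for every exit $A$ of $Z$. By Lemma 1.1, every nonzero term of (1) contains such a factor. The left side of (10) thus tends to zero, while the right side has a nonzero limit. Both cases are impossible, so (C2) holds.

We now prove sufficiency. Let $F_q$ be the polynomial on the right of (8), and put $F=\sum_qF_q$. Then $F\equiv1$, but $F$ need not be the constant polynomial. We correct this as follows.

Choose one root for each codeword. Let $T_q$ be the sum of the products $\prod_{A\text{ wins}}z_A$ over the codewords assigned to $q$. Then $\sum_qT_q=1$ as polynomials. A codeword with root $q$ contains a chain $\gamma\in\Gamma_q$ of winning sides. Hence

$$T_q=\sum_{\gamma\in\Gamma_q}h_\gamma\mu_\gamma$$

for some polynomials $h_\gamma$. It follows that at each point of the cube some $\mu_\gamma$, with $\gamma\in\bigcup_q\Gamma_q$, is positive. So $F>0$ on the cube.

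Let $H$ be a polynomial uniformly close to $1/F$ on the cube, and put $G=1+(1-F)H$. Then $G\equiv1$, and $G$ is also uniformly close to $1/F$. Define

$$\Phi_q=GF_q+(1-GF)T_q=\sum_{\gamma\in\Gamma_q}\bigl(Gg_\gamma+(1-GF)h_\gamma\bigr)\mu_\gamma .$$

We have $\Phi_q\equiv p_q$, and $\sum_q\Phi_q=1$ as polynomials. If the approximation is close enough, the coefficients in parentheses are strictly positive on the cube.

By Handelman's theorem [8], a polynomial which is strictly positive on $[0,1]^S$ is a nonnegative combination of products $\prod_sz_s^{a_s}(1-z_s)^{b_s}$. Each $\mu_\gamma$ is such a product, so each $\Phi_q$ is such a combination. Multiplying terms by powers of $z_s+(1-z_s)$, we obtain a common $n$ for which

$$\Phi_q=\sum_{k\in\{0,\dots,n\}^S}w_q(k)\prod_s\binom n{k_s}z_s^{k_s}(1-z_s)^{n-k_s},\qquad w_q(k)\ge0.$$

The products in this sum are linearly independent and add up to one. Hence $\sum_qw_q(k)=1$ for every $k$. Repeat each column $n$ times and set $W(q|\mathbf o)=w_q(k)$, where $k_s$ counts the copies in which $A_s$ wins. This table is exact. □

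*Proof of Corollary 3.1:* A codeword without a root, or a set $Z$ with $V_Z\ne\mathbb R^Z$, can be verified in polynomial time. So the problem is in coNP.

For hardness, take a formula in disjunctive normal form with variables $y_3,\dots,y_m$. Use the classes $a_1,\dots,a_m,b_1,\dots,b_m$ and the following columns:

1. all one-versus-all columns;
2. $(a_1\cdots a_{i-1}|a_i)$ and $(b_1\cdots b_{i-1}|b_i)$ for $i\ge2$;
3. $(a_i|b_i)$ for $i\ge3$;
4. for each term, the column $(T|\mathcal Y\setminus T)$ with $T=\{a_i:i\notin N\}\cup\{b_i:i\in P\}$, where $P$ and $N$ index the unnegated and negated variables of the term.

Condition (C2) holds because the code contains one-versus-all. Given a codeword, let $y_i$ be true when $a_i$ beats $b_i$, and put

$$Z_a=\{a_1,\dots,a_m\}\cup\{b_i:y_i\text{ true}\},\qquad Z_b=\{b_1,\dots,b_m\}\cup\{a_i:y_i\text{ false}\}.$$

A term is satisfied exactly when $T\subseteq Z_a$ and $\mathcal Y\setminus T\subseteq Z_b$.

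By induction on $i$, the columns in item 2 let some class reach all of $a_1,\dots,a_i$. Hence some class reaches all of $Z_a$, and likewise some class reaches all of $Z_b$. If a term is satisfied, one of these two classes is a root, whichever side wins the column of that term.

Conversely, take an assignment which satisfies no term, and use it to choose the winners in item 3. Let the larger side win in item 1 and the first side in item 2. In item 4, let $T$ win if $T\not\subseteq Z_a$, and let its complement win otherwise. Since $Z_a$ omits $b_1,b_2$ and $Z_b$ omits $a_1,a_2$, neither set has a winning exit. The two sets cover $\mathcal Y$, so there is no root.

Thus the code is eventually exact if and only if the formula is a tautology, which is coNP-hard to decide. □

For the results of Section IV, we describe a table as a randomized rule which reads the codebits and does not know $p$. The next lemma refines the rejection step of [1]. Its second part doubles the probability of failure exactly.

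*Lemma 1.4:* There is a function $\rho=\rho(p)\ge1/2$ such that two copies of one-versus-all suffice for either of the following tasks:

(a) output each class $q$ with probability $\rho p_q$, and fail otherwise;

(b) produce an event of probability $2(1-\rho)$.

*Proof:* Let $b_q,b'_q\in\{0,1\}$ indicate that $q$ wins its column in the two copies. Put $N=\sum_qb_q$, $N'=\sum_qb'_q$, and $L=N+N'$. Given the vector $b+b'$, the distribution of $(b,b')$ does not depend on $p$. Therefore the rule can compute

$$h=E\Bigl[\frac1{1+N'}\Bigm|b+b'\Bigr],\qquad w_q=E\Bigl[\frac{b_q}{1+N'}\Bigm|b+b'\Bigr].$$

Define $\rho=E[h]$. Since $E[N']=1$, Jensen's inequality gives $\rho\ge1/2$. Independence gives $E[w_q]=\rho p_q$.

Suppose $b+b'$ has $i$ entries equal to 2 and $j$ entries equal to 1, so that $L=2i+j$. Then $N'-i$ is conditionally binomial with parameters $j$ and $1/2$. Using $t\le((1+t)/2)^2$, we find

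$$h=\int_0^1t^i\Bigl(\frac{1+t}2\Bigr)^jdt\le\int_0^1\Bigl(\frac{1+t}2\Bigr)^Ldt\le\frac2{L+1}.$$

Thus $\sum_qw_q=(L+1)h-1\le1$. Outputting $q$ with probability $w_q$ solves (a).

Also $h\le1$, and Jensen's inequality gives $h\ge2/(L+2)$. Hence $3-(L+2)h$ lies in $[0,1]$. This number equals $2-h-\sum_qw_q$, so its expectation is $2(1-\rho)$. Tossing a coin with this bias solves (b). □

Place the classes at the leaves of a binary tree of depth $d=\lceil\log_2Q\rceil$, and let $d_q\le d$ be the depth of leaf $q$. The pair bits determine a knockout tournament along this tree. Let $\tau_r$ be the probability that $r$ wins it.

We also use a *walk from $q$*. It starts at leaf $q$, with $q$ as its holder, and moves up the tree. At each step the holder plays the knockout winner of the sibling subtree. If the holder loses, the walk fails. If the holder wins, a fair coin chooses the next holder from the two players. Let $\omega_q(r)$ be the probability that the walk reaches the top with holder $r$. Each of the two procedures reads every pair bit at most once.

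The following identity uses the path reversal idea behind the Markov chain tree theorem [3].

*Lemma 1.5:* For all $q$ and $r$, we have $p_q\tau_r=2^{d_q}p_r\,\omega_q(r)$.

*Proof:* We use induction on the subtrees containing $q$. The identity is trivial for the leaf. Suppose it holds, with quantities $\tau$ and $\omega_q$, in a subtree $D$ where $q$ has depth $\ell$. Let $\tau'$ be the distribution of the winner in the sibling subtree $D'$, and write $\eta_{ij}=p_i/(p_i+p_j)$.

For $r\in D$, passing to the parent multiplies $\tau_r$ by $\sum_j\tau'_j\eta_{rj}$. It multiplies $\omega_q(r)$ by half of this number, as required. For $r\in D'$, the relation $p_j\eta_{rj}=p_r\eta_{jr}$ gives

$$p_q\cdot\tau'_r\sum_{j\in D}\tau_j\eta_{rj}=2^{\ell+1}p_r\cdot\frac12\,\tau'_r\sum_{j\in D}\omega_q(j)\,\eta_{jr}.$$

This is again the identity at the parent. □

*Proof of Theorem 4.1:* Put $k=3d$ and $\delta=(1-1/Q)(1-\rho)^k$. Set aside one copy of one-versus-all, and group the other $6d$ copies into $k$ pairs. Choose a class $r$ uniformly, and read its bit in the copy set aside.

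Suppose $r$ loses, which has total probability $1-1/Q$. Apply Lemma 1.4(a) to the $k$ pairs of copies and return the first success. If all attempts fail, return the knockout winner. This branch outputs $q$ with probability

$$(1-1/Q-\delta)\,p_q+\delta\,\tau_q. \tag{11}$$

Suppose $r$ wins. Choose a class $q$ uniformly. Return $q$ if the following three independent tests succeed, and return $r$ otherwise:

1. the walk from $q$ ends with holder $r$;
2. the event of Lemma 1.4(b) occurs for all $k$ pairs of copies;
3. an auxiliary coin of bias $Q(Q-1)2^{d_q-k}\le1$ comes up heads.

By Lemma 1.5, the probability that a given $r$ is replaced by a given $q$ is

$$\frac{p_r}Q\cdot\frac1Q\cdot\omega_q(r)\cdot2^k(1-\rho)^k\cdot Q(Q-1)2^{d_q-k}=\delta\,p_q\tau_r .$$

Summing the replacements into and out of $q$, we find that this branch outputs $q$ with probability

$$p_q/Q+\delta\,p_q-\delta\,\tau_q. \tag{12}$$

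The sum of (11) and (12) is $p_q$, so the rule is exact.

For the lower bound, consider the graph of pairs which have no column. If it contains a four-cycle, there are disjoint two-element sets $D,D'$ with no pair column between them. Let the larger side win every one-versus-all column. Let members of $D\cup D'$ beat all classes outside $D\cup D'$. Then neither $\mathcal Y\setminus D$ nor $\mathcal Y\setminus D'$ has a winning exit. These sets cover $\mathcal Y$, which contradicts (C1). So the graph has no four-cycle, and such a graph has at most $Q^{3/2}$ edges by the counting argument of [11]. □

*Proof of Theorem 4.2:* For the upper bound, apply Lemma 1.4(a) $k$ times, and return an arbitrary class if all attempts fail.

For the lower bounds, fix a table whose error is at most $\varepsilon$. Since the code is dense, $\eta$ is linear, and the error bound extends by continuity to vectors $p$ with zero entries.

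Put $m=\lfloor Q/3\rfloor\ge Q/5$ and fix $m$ disjoint triples of classes. Distribute each triple among three sets $D_1,D_2,D_3$ by an independent uniform bijection. Let $p^i$ be uniform on the union of the two sets other than $D_i$, and let $P_i$ be the resulting distribution of the codeword. Every class has probability zero under some $p^i$. Therefore

$$\sum_{\mathbf o}\min_iP_i(\mathbf o)\le\sum_i\sum_{q:\,p^i_q=0}\ \sum_{\mathbf o}P_i(\mathbf o)W(q|\mathbf o)\le3\varepsilon .$$

By Hölder's inequality,

$$\sum_{\mathbf o}(P_1P_2P_3)^{1/3}\le\Bigl(\sum_{\mathbf o}\min_iP_i\Bigr)^{1/3}\Bigl(\sum_{\mathbf o}\max_iP_i\Bigr)^{2/3}\le(27\varepsilon)^{1/3}. \tag{13}$$

The left side factors over the columns. In a given column, take a side $A$ which contains a fraction $a\le1/2$ of the $3m$ classes, and put

$$y_i=p^i(A)=\frac{3a}2-\frac{|A\cap D_i|}{2m}.$$

The factor of this column is

$$\beta=\prod_iy_i^{1/3}+\prod_i(1-y_i)^{1/3}.$$

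Since $y_i\le3/4$, we have $\beta\in[1/4,1]$, and so $-\ln\beta\le2(1-\beta)$. If $a=0$, then $\beta=1$. Assume $a>0$. The three numbers $y_i$ have average $a$, and each has expectation $a$ and variance at most $a/(4m)$.

If $t_1,t_2,t_3\ge-1$ sum to zero, one of them lies in $[-1,0]$. Hence $|t_1t_2t_3|\le\frac12\sum t_i^2$. As $\prod(1+t_i)\le1$, we obtain

$$\prod_i(1+t_i)^{1/3}\ge\prod_i(1+t_i)=1-\frac12\sum_it_i^2+t_1t_2t_3\ge1-\sum_it_i^2 .$$

Apply this with $1+t_i=y_i/a$ and with $1+t_i=(1-y_i)/(1-a)$. The result is

$$1-\beta\le\frac{\sum_i(y_i-a)^2}{a(1-a)},\qquad\text{so that}\qquad E[-\ln\beta]\le\frac3m .$$

For some choice of $D_1,D_2,D_3$, the left side of (13) is therefore at least $e^{-3S/m}$. This proves (4).

Finally, suppose $\{q\}$ is not a side of any column. Let $p^0$ be uniform on the other classes, and put $p^t=(1-t)p^0+te_q$ with $t=1/(QS)$. A side containing $q$ has probability at least $1/Q$ under $p^0$. Passing to $p^t$ thus multiplies its probability by at most $1+tQ$, and the opposite side becomes less likely. By (1),

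$$t-\varepsilon\le\Phi_q(\eta(p^t))\le(1+tQ)^S\,\Phi_q(\eta(p^0))\le e\,\varepsilon .$$

Hence $\varepsilon\ge t/(1+e)\ge1/(4QS)$. □
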